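\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\mm}{\mathbf m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\dm}{d_{\mathrm{model}}}
\newcommand{\ds}{d_{\mathrm{stat}}}

\begin{document}
\title[Identification from $k+1$ Separated Observables]{Identification of Mixtures of $k$ Product Distributions from $k+1$ Separated Observables: A Sharp Local-to-Global Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mixture of $k$ product distributions on $n$ bits is \emph{separated} if each bit has a different mean in every component. When $n\ge 2k-1$, all separated mixtures are identifiable, and Gordon, Jahn, Mazaheri, Rabani and Schulman showed that the identification is stable. With fewer bits, some separated mixtures are identifiable and some are not.

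We characterize the identifiable ones for every $n\ge k+1$. They are exactly those whose Jacobian has full rank, and the only obstruction is a rational curve of low degree. For $n\ge(1+\alpha)k$, the Jacobian also controls global stability, up to a polynomial and a factor $(1/\zeta)^{O(k)}$, where $\zeta$ is the separation.

The threshold $k+1$ is optimal for every $k\ge10$. At $n=k$ we construct two different separated mixtures that have full-rank Jacobians and the same distribution. For even $k$ we also construct an identifiable one for which accuracy $\eps$ costs $\Omega(\eps^{-4})$ samples.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The problem and our results.}
In the $k$-MixProd problem, bits $X_1,\dots,X_n$ are independent given a hidden variable $U\in[k]$. From their joint distribution we wish to recover the weights $\pi_j=\Pr(U=j)$ and the means $\mm_{ij}=\Pr(X_i=1\mid U=j)$. Gordon et al.~\cite{GJMRS} do so, to accuracy $\eps$, from $(1/\zeta)^{O(k)}\pimin^{-O(1)}\eps^{-2}$ samples, provided that $n\ge 2k-1$ and the entries of each row of $\mm$ are at least $\zeta$ apart.

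The number $2k-1$ cannot be lowered, because of models whose rows are all equal. But those models fail in a way that is easy to detect: they can be deformed continuously without changing the distribution, so the Jacobian of the map from models to statistics is singular. We ask how far the number of observables can be lowered once this local failure is excluded. The answer is $k+1$.

\begin{itemize}[leftmargin=*]
\item For $n\ge k+1$, a separated model is identifiable if and only if its Jacobian has full rank, and we describe all the models where this fails (Theorem~\ref{thm:main}). Identifiability in this range does not depend on $\pi$ and is decidable in polynomial time. Characterizing the identifiable models is one of the two main questions left open in~\cite{GJMRS}. This answers it for separated models with $n>k$.
\item For $k+2\sqrt k\le n\le 2k-1$, a sample of size $(\sigma\pimin(\zeta/2)^k)^{-O(k/(n-k))}\eps^{-2}$ suffices, where $\sigma\le1$ is a lower bound on the least singular value of the Jacobian (Theorem~\ref{thm:stable}).
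\item At $n=k$, both directions of the equivalence fail (Theorem~\ref{thm:lower}). A full-rank Jacobian no longer gives any finite sample bound, and identifiability no longer gives the rate $\eps^{-2}$. The first failure persists for all $4\sqrt k+2\le n\le k$. The examples have separation $\Theta(1/k)$, the largest order possible.
\end{itemize}

\subsection{Related work and motivation.}
Checking the rank of the Jacobian is the classical test for latent class models~\cite{Goodman}. By itself it excludes only nearby alternatives. Global guarantees usually come from Kruskal's theorem~\cite{Kruskal,AMR}, its robust form~\cite{BCV}, or its generalization by Lovitz and Petrov~\cite{LP}, for which an algorithm is now known~\cite{Sivan}. Applied to individual bits, these criteria require $n\ge2k-1$, the threshold of~\cite{TMM}. Grouping the bits can certify models with fewer, as noted in~\cite{GJMRS}, but the resulting conditions are only sufficient. Section~\ref{sec:exact} ends with an identifiable model on $2k-13$ bits for which no grouping meets the requirements of the algorithm of~\cite{GJMRS}. Another sufficient test~\cite{COV} uses second derivatives and requires smoothness of a secant variety at the given tensor. The least singular value of the Jacobian is studied as a local condition number in~\cite{BV}.

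Some small cases are understood. Non-identifiable tensors of rank three are classified in~\cite{BBS}. Bocci and Chiantini~\cite{BoC} used an elliptic curve to show that, for $k=n=5$, a general complex tensor of rank $k$ has two decompositions. Our examples lie on a degenerate elliptic curve, the union of two Rasch models (see~\cite{LCG} for these). This choice gives positive weights and good separation for all large $k$. Their weights come from divided differences, as in the usual moment-matching lower bounds~\cite{RSS}.

\subsection{Our methods.}
Two models with equal statistics give a linear relation among $N\le2k$ rank-one tensors. To each observable we attach a tensor of rational functions, its \emph{resolvent}. For any ordering of the observables, certain flattening ranks of the resolvents sum to at most $N-2$. Bounding each rank below by one recovers the threshold $2k-1$. We show that all but three of the ranks can be made at least two, unless some resolvent is a rank-one tensor. That resolvent then parametrizes the obstructing curve. For stability, a determinant inequality replaces the rank inequality. Deducing structure from slow growth of products of subspaces is an idea familiar from linear analogues of additive combinatorics~\cite{MZ,BCZ}.

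\subsection{Comparison with the symmetric case.}
The closest precedent we know is due to Ballico and Chiantini~\cite{BaC}. A symmetric tensor of order $d$ and symmetric rank less than $3d/2$ either has a unique minimal symmetric decomposition or has no isolated one, and plane cubics show that this is sharp. Their proof uses the classification of small point sets that impose dependent conditions on forms of degree $d$, which leads to lines and conics. It does not apply when each factor has its own parameters. In our setting the threshold is different, the obstructing curve can have large degree in some coordinates, and components that miss it in one coordinate also count.

\subsection{Organization.}
Section~\ref{sec:prelim} states the theorems. Section~\ref{sec:res} develops resolvents. Sections~\ref{sec:exact} and~\ref{sec:stable} prove the characterization and the stability bound. Section~\ref{sec:lower} contains the examples, and Section~\ref{sec:disc} lists what remains open.

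\section{Results and preliminaries}\label{sec:prelim}

\subsection{The $k$-MixProd problem}
Let $k\ge2$. A \emph{model} is a pair $(\pi,\mm)\in\Delta^{k-1}\times[0,1]^{n\times k}$. It is \emph{interior} if all $\pi_j>0$ and all $\mm_{ij}\in(0,1)$. A real matrix is \emph{separated} if each row has distinct entries, and \emph{$\zeta$-separated} if these entries differ by at least $\zeta$. We index $(\R^2)^{\otimes n}$ by the subsets of $[n]$ and put
\[
a_j=\bigotimes_{i=1}^n(1,\mm_{ij}),\qquad \gamma(\pi,\mm)=\sum_{j=1}^k\pi_ja_j .
\]
Thus the $a_j$ are the columns of the Hadamard extension of $\mm$, and $\gamma(\pi,\mm)_S=\mathbb E\prod_{i\in S}X_i$. Following~\cite{GJMRS}, $\ds$ is the $L_\infty$ distance between statistics, and $\dm$ is the $L_\infty$ distance between models, minimized over relabelings of $[k]$. A model is \emph{identifiable} if only its relabelings have the same statistics. It is \emph{locally identifiable} if no other model in some neighborhood has the same statistics.

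Let $\mathbf J$ be the Jacobian of $\gamma$ in all $k(n+1)$ parameters, and let $\sigma=\min_{\|\xi\|=1}\|\mathbf J\xi\|$. The \emph{tangent space} $\cT_j$ is spanned by the tensors obtained from $a_j$ by changing one factor. When all $\pi_j>0$, we have $\sigma>0$ exactly when the sum $\cT_1+\dots+\cT_k$ is direct.

\subsection{Heavy curves and the main theorems}
\begin{definition}
A \emph{curve} is a map $\Gamma(t)=\bigotimes_{i}(q_i(t),p_i(t))$, where $p_i,q_i$ are coprime real polynomials and $d_i=\max(\deg p_i,\deg q_i)\ge1$. Its \emph{degree} is $D=\sum_id_i$. Column $j$ is \emph{on} the curve if some $t\in\R$ satisfies $\mm_{ij}=p_i(t)/q_i(t)$ for all $i$. Otherwise it is \emph{adjacent} to the curve if some $t$ satisfies this for all $i$ but one. The curve is \emph{heavy} for $\mm$ if
\[
2\cdot\#\{\text{columns on it}\}+\#\{\text{columns adjacent to it}\}\ \ge\ D+2 .
\]
\end{definition}

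\begin{theorem}\label{thm:main}
Let $n\ge k+1$. For a separated interior model the following are equivalent:
\begin{enumerate}[label=(\alph*),nosep]
\item it is identifiable;
\item it is locally identifiable;
\item $\sigma>0$;
\item $\mm$ has no heavy curve.
\end{enumerate}
\end{theorem}

Since $D\ge n$, no curve is heavy when $n\ge2k-1$. For $k=4$ and $n=5$, condition (d) fails exactly when four rows have the same cross-ratio. The columns of $\mathbf J$ are rank-one tensors, so for rational input $\mathbf J^{\mathsf T}\mathbf J$ can be computed, and (c) tested, in polynomial time.

\begin{theorem}\label{thm:stable}
There is an absolute constant $C$ with the following property. Let $k+2\sqrt k\le n\le2k-1$. Let $(\pi,\mm)$ be $\zeta$-separated with all $\pi_j\ge\pimin>0$, and put $\eta=\pimin(\zeta/2)^k\min(\sigma,1)$. Then every model $(\pi',\mm')$, separated or not, satisfies
\[
\ds(\gamma(\pi,\mm),\gamma(\pi',\mm'))\ \ge\ \eta^{Ck/(n-k)}\,\dm((\pi,\mm),(\pi',\mm')).
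\]
\end{theorem}

\begin{corollary}
In this setting, if $\sigma>0$, then $\eta^{-O(k/(n-k))}\eps^{-2}$ samples determine the model to within $\eps$ with high probability.
\end{corollary}

Indeed, one outputs a model whose statistics are nearest to the empirical ones, and applies Hoeffding's inequality to the $2^n$ moments. The dependence on $\sigma$ is needed: moving along a least singular vector of $\mathbf J$ and renormalizing $\pi$ gives $\ds/\dm\le\mathrm{poly}(k)\,\sigma$.

\begin{theorem}\label{thm:lower}
Let $k\ge10$ and $\zeta=1/(10k)$.
\begin{enumerate}
\item If $n=k$, or if $4\sqrt k+2\le n\le k$, there are two $\zeta$-separated interior models, both with $\sigma>0$, that have the same statistics and are not relabelings of each other.
\item If $n=k$ is even, there is an identifiable $\zeta$-separated interior model with $\sigma=0$. As $\eps\to0$, distinguishing it from a suitable model at distance $\eps$ takes $\Omega(\eps^{-4})$ samples. The implied constant depends on the model.
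\end{enumerate}
\end{theorem}

\subsection{Tensors and blocks}
A \emph{cut} divides the coordinates of a tensor into two sets, and so flattens the tensor to a matrix. A nonzero tensor over a field, viewed as a multilinear form, factors uniquely into irreducible forms on disjoint sets of coordinates. We call these sets its \emph{blocks}. A flattening has rank one exactly when its cut divides no block.

\begin{lemma}\label{lem:order}
Partition $[n]\setminus\{i\}$ into $s$ parts, and order $[n]$ uniformly at random. The probability that no part has members on both sides of $i$ is at most $2/(n-s+1)$.
\end{lemma}
\begin{proof}
Put $F_b(\theta)=\theta^b+(1-\theta)^b$. For part sizes $b_1,\dots,b_s$ the probability is $\int_0^1\prod_tF_{b_t}\,d\theta$. Chebyshev's sum inequality gives $F_bF_c\le F_{b+c-1}$, so the integrand is at most $F_{n-s}$.
\end{proof}

\begin{lemma}\label{lem:indep}
For a separated matrix with $r$ rows and $s\le r$ columns, the sum $\cT_1+\R a_2+\dots+\R a_s$ is direct.
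\end{lemma}
\begin{proof}
Fix $j\ge2$. Multiply $s$ affine functions of distinct coordinates: two that vanish at column $1$, and one that vanishes at each column other than $1$ and $j$. This multilinear polynomial defines a functional that kills every summand except $\R a_j$, and does not kill $a_j$.
\end{proof}

Separation, tangent spaces and heavy curves are preserved by a change of basis in each factor $\R^2$. Given finitely many rank-one tensors, we may therefore assume that each is a multiple of some $\bigotimes_i(1,x_i)$. We call this \emph{normalizing} them.

\section{The resolvent bound}\label{sec:res}

\begin{definition}
Let $\cA$ be a finite product of copies of $\R$ and $\R[\epsilon]/(\epsilon^2)$, of total dimension $N$. A \emph{relation of length $N$} consists of elements $x_1,\dots,x_n\in\cA$ and a nonzero linear functional $\nu$ on $\cA$ such that $\nu(x_S)=0$ for all $S\subseteq[n]$, where $x_S=\prod_{i\in S}x_i$. Its $i$-th \emph{resolvent} is the tensor over $\R(z)$ with entries
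\[
G_i(z)_S=\nu\Big(\frac{x_S}{z-x_i}\Big)=\sum_{r\ge0}\nu(x_i^rx_S)z^{-r-1},\qquad S\subseteq[n]\setminus\{i\}.
\]
\end{definition}

Note that $G_i=O(z^{-3})$ at infinity. The main example is a normalized family $Z$ of tensors $b=\nu_b\bigotimes_i(1,x_i(b))$ with sum zero, where $\cA=\R^Z$. Here the residue of $G_i$ at $c$ is the sum over the \emph{level set} $\{b:x_i(b)=c\}$, with factor $i$ deleted.

\begin{lemma}\label{lem:rank}
Order the coordinates of a relation in any way. Let $r_i$ be the rank of $G_i$ across the cut between the coordinates before $i$ and those after $i$. Then $\sum_ir_i\le N-2$.
\end{lemma}
\begin{proof}
Take the order to be $1,\dots,n$, and let $V_i=\operatorname{span}\{x_S:S\subseteq[i]\}$. Then $\dim V_0=1$ and $\dim V_n\le N-1$. For generic real $z$, the element $z-x_i$ is invertible and $V_i=V_{i-1}+(z-x_i)V_{i-1}$. Hence $W=V_{i-1}\cap(z-x_i)V_{i-1}$ has codimension $\dim V_i-\dim V_{i-1}$ in $V_{i-1}$. For $y\in W$ and $T\subseteq\{i+1,\dots,n\}$ we have $\nu(yx_T/(z-x_i))=0$. So $r_i\le\dim V_i-\dim V_{i-1}$.
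\end{proof}

A \emph{circuit} is a minimal linearly dependent family. Lemma~\ref{lem:rank} implies the following result of Lovitz and Petrov.

\begin{corollary}[\cite{LP}]\label{cor:circuit}
If two members of a circuit of rank-one tensors are non-proportional in $r$ factors, then the circuit has at least $r+2$ members.
\end{corollary}
\begin{proof}
For these $r$ coordinates the level sets are proper subfamilies, so $G_i\ne0$ and $r_i\ge1$.
\end{proof}

Say that $i$ \emph{splits off} $l$ if $\{l\}$ is a block of $G_i$. Write the corresponding factor as $(q(z),p(z))$ with $p,q$ coprime polynomials, so that $q\,(G_i)_{S\cup\{l\}}=p\,(G_i)_S$. Multiply by any polynomial $g(z)$ and compare coefficients of $z^{-1}$. This gives
\begin{equation}\label{eq:omega}
\nu\big(\omega\,g(x_i)\,x_S\big)=0\quad\text{for all }S\subseteq[n]\setminus\{i,l\},\qquad\text{where }\omega=q(x_i)x_l-p(x_i).
\end{equation}
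Call the relation \emph{tight} if every $G_i$ is nonzero, and $\omega=0$ whenever $i$ splits off $l$.

\begin{proposition}\label{prop:curve}
Let $n\ge3$. For every tight relation of length $N\le2n-2$ there are a coordinate $i$ and a curve $\bigotimes_l(q_l,p_l)$ of degree $D\le N-2$ such that each $q_l(x_i)$ is invertible and $x_l=p_l(x_i)/q_l(x_i)$.
\end{proposition}
\begin{proof}
Suppose first that no coordinate splits off another. Then each $G_i$ has at most $(n-1)/2$ blocks. By Lemma~\ref{lem:order}, in a random order the expected number of $i$ with $r_i=1$ is at most $4n/(n+3)<4$. Some order therefore has $\sum r_i\ge2n-3>N-2$, contrary to Lemma~\ref{lem:rank}.

So choose $i$ that splits off a set $J\ne\emptyset$ of the largest possible size, and let $K=[n]\setminus(J\cup\{i\})$. Write
\[
G_i(z)=\bigotimes_{l\in J}(q_l(z),p_l(z))\otimes E(z),
\]
where $E$ is a tensor on $K$. Tightness gives $q_l(x_i)x_l=p_l(x_i)$. By B\'ezout's identity, $q_l(x_i)$ is then invertible. Also $d_l\ge1$, since a scalar $x_l$ would have $G_l=0$. Put $q=\prod_{J}q_l$, $d=\sum_Jd_l$, and $\nu^*(y)=\nu(y/q(x_i))$. We claim that
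\begin{equation}\label{eq:E}
E(z)_S=\nu^*\Big(\frac{x_S}{z-x_i}\Big)\quad(S\subseteq K),\qquad E(z)=O(z^{-d-3}).
\end{equation}
The tensor $\bigotimes_J(q_l,p_l)$ has degree $d$ and no complex zero. This gives the decay, and shows that all poles of $E$ are eigenvalues of $x_i$. Since $E_S=(G_i)_S/q$, the two sides of the claimed identity differ by a polynomial divided by $q(z)$. No eigenvalue of $x_i$ is a root of $q$, so the difference has no poles. It vanishes at infinity, and so it is zero.

If $K=\emptyset$, then $E$ is a nonzero rational function with denominator of degree at most $N$. Hence $d+3\le N$, and we finish by taking $(q_i,p_i)=(1,t)$.

Suppose $K\ne\emptyset$. By~\eqref{eq:E}, $\nu^*(x_i^rx_S)=0$ for $r\le d+1$ and $S\subseteq K$. So $\nu^*$ defines a new relation of length $N$, whose coordinates are $d+1\ge2$ copies of $x_i$ and the $x_l$ with $l\in K$. It has $n^*\ge n$ coordinates. We examine its resolvents.

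At a copy of $x_i$ the resolvent is $(1,z)^{\otimes d}\otimes E(z)$. Since $E$ has no singleton block, we can fix $l_1\ne l_2$ in one block of $E$.

At $l\in K$ the resolvent $G_l^*$ is symmetric in the copies. There is a linear map $\Lambda$ on symmetric tensors with
\[
\Lambda(u^{\otimes(d+1)})=u\otimes\bigotimes_{h\in J}(q_h(u),p_h(u)),
\]
where $q_h,p_h$ are homogenized to degree $d_h$. By the definition of $\nu^*$ we have $G_l=(\Lambda\otimes I)G_l^*$. In particular $G_l^*\ne0$. Suppose two copies lie in different blocks of $G^*_l$. By symmetry and unique factorization, every copy is then a singleton block, with a common factor $u(z)$. Applying $\Lambda$ shows that $l$ splits off all of $J\cup\{i\}$ in the original relation, contrary to the choice of $i$. So all copies lie in one block of $G_l^*$.

Order the new coordinates as follows: a copy, $l_1$, all remaining coordinates but $l_2$ and one copy, $l_2$, the last copy. Each $l\in K$ lies between two copies, and each inner copy lies between $l_1$ and $l_2$. All ranks except the first and last are therefore at least two. Lemma~\ref{lem:rank} gives $N\ge2n^*\ge2n$, a contradiction.
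\end{proof}

\section{Analysis of the non-identifiable models}\label{sec:exact}
Throughout this section $n\ge k+1$ and $\mm$ is separated. Theorem~\ref{thm:main} follows from the next three lemmas and the trivial implication (a)$\Rightarrow$(b).

\begin{lemma}
An interior model with a heavy curve is not locally identifiable and has $\sigma=0$.
\end{lemma}
\begin{proof}
Let $F$ and $H$ be the sets of columns on and adjacent to the curve $\Gamma$. Their parameters $t_j$ are distinct, since $\mm$ is separated and $n\ge3$. For $j\in F$ write $\pi_ja_j=w_j\Gamma(t_j)$. With $v(t)=(1,t,\dots,t^D)$, consider
\[
\Psi(w',t',u)=\sum_{j\in F}w_j'v(t_j')+\sum_{j\in H}u_jv(t_j)\in\R^{D+1}.
\]
There are $2|F|+|H|\ge D+2$ variables, and by Hermite interpolation the differential at $(w,t,0)$ is onto. So $\Psi$ is constant along a smooth path through that point with nonzero velocity.

Along the path, replace $\pi_ja_j$ by $w_j'\Gamma(t_j')$ for $j\in F$, and by $\pi_ja_j+u_j\Gamma(t_j)$ for $j\in H$. These tensors have rank one. Their sum is constant, because $\Gamma(t)$ is a linear function of $v(t)$. We obtain a path of models with constant statistics. Since $D\le2k-2<2n$, some $d_i$ equals $1$, so $\Gamma(t)$ and $\Gamma'(t)$ are always independent. The path of models thus has nonzero velocity.
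\end{proof}

For the converse we need a tight relation. The difference of two models need not be tight, so we minimize over a larger class of relations.

\begin{lemma}
If an interior model is not identifiable, then $\mm$ has a heavy curve.
\end{lemma}
\begin{proof}
A \emph{witness} is a nonempty set of pairwise non-proportional rank-one tensors with sum zero, each labeled full, half or free, subject to these rules. A full member is a multiple of some $a_j$. A half member is proportional to some $a_j$ in all factors but at most one. Full and half members are called \emph{marked}, and their indices $j$ are distinct. Finally, there are at least as many full members as free ones.

Subtract a second model with the same statistics from the given one, and combine proportional terms. This gives a witness, because each $a_j$ that cancels uses up a term of the second model. Choose a witness $Z$ of least size $N$, and normalize it together with the $a_j$. If it has $f$ full and $h$ half members, then $N\le2f+h\le2k\le2n-2$, and at most $f+h\le n-1$ members are not full. It suffices to show that $Z$ is tight. Proposition~\ref{prop:curve} then puts $Z$ on a curve with $D+2\le 2f+h$, and that curve is heavy.

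Let $L$ be a level set of $x_i$. By separation, at most one marked member of $L$ agrees with its $a_j$ in factor $i$. The others agree with their $a_j$ in all remaining factors. In particular, $L$ has at most one full member. Restrict $L$ to $r$ coordinates other than $i$. Two marked members differ in at least $r-1$ of these, and in all $r$ if $L$ has a full member. Corollary~\ref{cor:circuit} gives:
\begin{equation}\label{eq:count}
\parbox{0.85\textwidth}{a circuit in the restriction of $L$ that has two marked members has at least $r+1$ members that are not full.}
\end{equation}

\emph{No $x_i$ is constant on $Z$.} Otherwise take $L=Z$ and $r=n-1$. By~\eqref{eq:count}, a circuit of $Z$ has at most one marked member. It has at least three members, so two are free. But $f\le1$, a contradiction.

\emph{No $G_i$ is zero.} Otherwise every level set of $x_i$ has sum zero, and one of them is a smaller witness.

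\emph{If $i$ splits off $l$, then $\omega=0$.} Otherwise there is a level set $L=\{x_i=c\}$ for which $O=\{b\in L:\omega(b)\ne0\}$ is nonempty. Let $\hat b$ be $b$ with the factors $i,l$ deleted. Equation~\eqref{eq:omega} gives
\begin{equation}\label{eq:O}
\sum_{b\in O}\omega(b)\,\hat b=0 ,
\end{equation}
so each $\hat b$ with $b\in O$ lies in a circuit of this family.

Suppose such a circuit has two marked members. By~\eqref{eq:count} with $r=n-2$, it contains all members of $Z$ that are not full. The nonempty set $Z\setminus L$ then consists of full members. The equations $\nu((x_i-c)x_S)=0$, for $i\notin S$, make these dependent on $n-1\ge k$ coordinates, contrary to Lemma~\ref{lem:indep}.

So each marked $\hat b$ is spanned by the free ones. The dimension $\rho$ of $\operatorname{span}\{\hat b:b\in O\}$ is thus at most the number of free members of $O$. By~\eqref{eq:O} we also have $\rho<|O|$ and
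\[
\sum_{b\in O}b=(1,c)\otimes(q(c),p(c))\otimes W,\qquad W\in\operatorname{span}\{\hat b:b\in O\}.
\]
Expand $W$ in a basis chosen among the $\hat b$, including the full member of $O$ if there is one. This replaces $O$ by at most $\rho$ rank-one tensors. Label the one arising from the full member as half, and the others as free. By the bound on $\rho$, the number of full members minus the number of free members does not decrease.

Now combine proportional terms, keeping any marked label and discarding zero sums. Two marked terms are never proportional, so this does not decrease the difference either. The members of $Z\setminus L$ are untouched. We have found a smaller witness, a contradiction.
\end{proof}

\begin{lemma}\label{lem:tangent}
Let $\mm$ be any separated real matrix with $n\ge k+1$. If the sum $\cT_1+\dots+\cT_k$ is not direct, then $\mm$ has a heavy curve.
\end{lemma}
\begin{proof}
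Take a nontrivial equation $\sum T_j=0$ with $T_j\in\cT_j$, and discard the zero terms. Call $T_j$ \emph{single} if it has rank one and deviates from $a_j$ in at most one factor, and \emph{double} otherwise. Normalize the $a_j$ and the single terms.

We write each term as $T_j=(\nu_j(x_S))_S$ on an algebra $\cA_j$. For a single term take $\cA_j=\R$. A double term is $wa_j+\sum_iv_i\,\partial a_j/\partial\mm_{ij}$ with at least two $v_i$ nonzero. For it take $\cA_j=\R[\epsilon]/(\epsilon^2)$, $x_i=\mm_{ij}+v_i\epsilon$ and $\nu_j(\alpha+\beta\epsilon)=w\alpha+\beta$. The product of the $\cA_j$ carries a relation of length $N\le2k$. If it is tight, Proposition~\ref{prop:curve}, read modulo $\epsilon$, gives a heavy curve.

Fix $i$, and group the terms into level sets by the value of $x_i$ modulo $\epsilon$. The indicator of a level set $L$ is a polynomial in $x_i$. All terms of $L$ but at most one are single and deviate in factor $i$. So Lemma~\ref{lem:indep} shows, for $y\in\cA$ and $R\subseteq[n]\setminus\{i\}$ with $|R|\ge|L|$, that
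\begin{equation}\label{eq:apart}
\sum_{j\in L}\nu_j(yx_S)=0\ \ \forall S\subseteq R\quad\Longrightarrow\quad\nu_j(yx_S)=0\ \ \forall j\in L,\ \forall S\subseteq R.
\end{equation}
Take $y=1$ and $R=[n]\setminus\{i\}$. The conclusion is then false, since these $x_S$ span each $\cA_j$. Hence $G_i\neq0$, and there is more than one level set. In particular $|L|\le k-1\le n-2$.

If $i$ splits off $l$, apply~\eqref{eq:omega} and~\eqref{eq:apart} with $R=[n]\setminus\{i,l\}$ and $y\in\{\omega,\omega x_i\}$. We get $\nu_j(\omega x_S)=0$ whenever $l\notin S$. So $\nu_j$ kills the ideal $\omega\cA_j$. It kills no nonzero ideal, and therefore $\omega=0$.
\end{proof}

\emph{An example.} Let $s\ge25$, $n=2s-1$ and $k=s+6$. Take a separated interior model with $s$ constant columns and, for each pair in $\{1,2,3,4\}$, one column that departs from a constant in exactly that pair of rows. A heavy curve would have $D\le n+11$ and would contain at least $s-11\ge14$ constant columns. Use a row of degree one as its parameter. Every $p_i/q_i$ has degree at most $12$ and fixes $14$ points, so it is the identity. That curve is not heavy, so the model is identifiable.

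The algorithm of~\cite{GJMRS} needs disjoint sets $S,T$ with $|S|+|T|<n$ whose Hadamard extensions have rank $k$. The constant columns force $|S|=|T|=s-1$. One of the two sets contains a pair from $\{1,2,3,4\}$. On the other set, $s+1$ columns are constant, and their extensions span at most $s$ dimensions. So no such $S,T$ exist.

\section{The stability bound}\label{sec:stable}
Assume the hypotheses of Theorem~\ref{thm:stable}, with $\sigma>0$. List the columns of both models as $N=2k$ points $b$ with coordinates $x_i(b)\in[0,1]$, allowing repetitions. Give them weights $\nu_b=\pi_j$ or $-\pi_j'$. Let $\delta\in(0,1]$ be an upper bound on $\ds$, so that $|\nu(x_S)|\le\delta$ for all $S$. Define $G_i(z)_S=\nu(x_S/(z-x_i))$ as before, and put
\[
\chi_i(z)=\prod_b(z-x_i(b)),\qquad Q_i=\chi_iG_i .
\]
The norm of a polynomial, or of a tensor of polynomials, is its maximum Euclidean norm on the complex disc $|z|\le3$.

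\begin{lemma}\label{lem:det}
Fix an order of the coordinates. For each $i$ let $\Delta_i$ be a minor of size $r_i\in\{1,2\}$ of the flattening of $G_i$ used in Lemma~\ref{lem:rank}. Then $\chi_i\Delta_i$ is a polynomial, and
\[
\prod_i\|\chi_i\Delta_i\|\le2^{O(nk)}\,\delta^{\sum_ir_i-N+1}.
\]
\end{lemma}
\begin{proof}
Take the order $1,\dots,n$. Let $Y_i=\operatorname{diag}(x_i(b))$, and define
\[
M_0=\mathbf 1\mathbf 1^{\mathsf T}+\delta^2I,\qquad M_i=M_{i-1}+Y_iM_{i-1}Y_i .
\]
Fix $i$ and write $M=M_{i-1}$. For $S\subseteq[i-1]$ we have $x_Sx_S^{\mathsf T}\preceq M$, so $\|M^{-1/2}x_S\|\le1$. For $T\subseteq\{i+1,\dots,n\}$, the row vector $w=(\nu_bx_T(b))_b$ satisfies
\[
\|wM^{1/2}\|^2=\sum_{S\subseteq[i-1]}\Big(\nu(x_{S\cup T})^2+\delta^2\sum_b\nu_b^2x_{S\cup T}(b)^2\Big)\le5\cdot2^n\delta^2 .
\]
We have $\Delta_i=\det(W(z-Y_i)^{-1}V)$, where $V$ consists of $r_i$ such columns and $W$ of $r_i$ such rows. With $\tilde Y=M^{-1/2}Y_iM^{1/2}$, the Schur complement formula gives
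\[
\chi_i\Delta_i=\pm\det\begin{pmatrix}z-\tilde Y&M^{-1/2}V\\ WM^{1/2}&0\end{pmatrix}.
\]
For $|z|\le3$, the Gram matrix of the first $N$ rows is at most $20(I+\tilde Y\tilde Y^{\mathsf T})=20M^{-1/2}M_iM^{-1/2}$. The Hadamard--Fischer inequality yields
\[
\|\chi_i\Delta_i\|\le2^{O(k)}\delta^{r_i}(\det M_i/\det M_{i-1})^{1/2}.
\]
Multiply over $i$, and use $\det M_0\ge\delta^{2N-2}$ and $\det M_n\le2^{(n+1)N}$.
\end{proof}

Given a constant $C_1$, call a cut \emph{flat} for $Q_i$ if all $2\times2$ minors of that flattening have norm at most $\eta^{C_1}$. The \emph{atoms} of $Q_i$ are the maximal sets of coordinates divided by no flat cut.

\begin{lemma}\label{lem:atoms}
For every $C_0$ there is $C_1$, depending only on $C_0$, such that the following holds. If $\delta\le\eta^{C_1}$ and $\dm\ge\eta^{C_0}$, then every $Q_i$ has norm at least $\eta^{C_1}$ and has at most $k+2$ atoms.
\end{lemma}
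\begin{proof}
Suppose not, and take a sequence of counterexamples with $C_1\to\infty$. All parameters, including $k$, may vary along it. Call a quantity \emph{small} if its size is $\eta^{\omega(1)}$, and \emph{large} if its size is at least $\eta^{O(1)}$. Write $\approx$ when a difference is small. Any given quantity is small or large along a subsequence. We pass to subsequences a bounded number of times, treating a statement about all indices by considering the worst index.

The factors $2^{O(k)}$, $\zeta^{-O(k)}$, $1/\pimin$ and $1/\sigma$ are all $\eta^{-O(1)}$. So is the norm of Lagrange or first-order Hermite interpolation at up to $k$ points of the disc that are $\zeta$ apart.

Drop the index $i$. Put $c_j=\mm_{ij}$ and $\bar b=\bigotimes_{l\ne i}(1,x_l(b))$, and use $a_j$ also for the $j$-th point of the first model. Then
\[
Q(z)=\sum_b\nu_b\,\bar b\prod_{e\ne b}(z-x(e)).
\]
It has degree at most $2k-1$. Its coefficients of $z^{2k-1}$ and $z^{2k-2}$ are small, because $\delta$ is.

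\smallskip\emph{Step 1: values and derivatives at $c_j$.} Put $\beta_0=\prod_{e\ne a_j}(c_j-x(e))$ and $\beta_b=\prod_{e\ne a_j,b}(c_j-x(e))$. Then
\[
Q(c_j)=\pi_j\beta_0\bar a_j,\qquad Q'(c_j)=\sum_{b\ne a_j}\beta_b(\pi_j\bar a_j+\nu_b\bar b).
\]
For $b\neq e$ we have $|\beta_b\beta_e|\le|\beta_0|$. So if $\beta_0$ is small and $b$ maximizes $|\beta_b|$, then
\begin{equation}\label{eq:jet}
Q'(c_j)\approx\beta_b(\pi_j\bar a_j+\nu_b\bar b).
\end{equation}

\smallskip\emph{Step 2: $Q$ is large.} Let $A=\prod_j(z-c_j)$ and $A^*=\prod_j(z-\mm'_{ij})$. If $Q$ is small, then all $A^*(c_j)$ are small, and interpolation gives $A^*\approx A$. So $A^*$ changes sign within a small distance of each $c_j$. After relabeling, $\mm'_{ij}\approx c_j$ for all $j$. Then~\eqref{eq:jet} holds with $b$ the $j$-th column of $\mm'$ and $\beta_b$ large. Hence $\pi_j\bar a_j\approx\pi'_j\bar b$ for all $j$. This makes $\dm$ small, a contradiction.

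We may therefore assume that there are at least $k+3$ atoms.

\smallskip\emph{Step 3: some $2\times2$ minor of a flattening of $Q$ is large.} Suppose all are small. We claim that each $Q'(c_j)$ is within a small distance of the tangent space at $\bar a_j$. Translate the coordinates $l\ne i$ so that $x_l(a_j)=0$. This changes norms, and the largest minor of each flattening, by factors $2^{O(k)}$. We must show that $Q'_R(c_j)$ is small when $|R|\ge2$.

Split $R$ into nonempty sets $S,T$, and let $\mu=Q_\emptyset Q_R-Q_SQ_T$. Then $\mu'(c_j)=\pi_j\beta_0Q_R'(c_j)$, which settles the case of large $\beta_0$. If $\beta_0$ is small,~\eqref{eq:jet} gives
\[
\tfrac12\mu''(c_j)\approx\pi_j\beta_b^2\nu_bx_R(b),\qquad Q_R'(c_j)\approx\beta_b\nu_bx_R(b).
\]
The claim follows because $|\nu_bx_R(b)|\le1$.

Let $T_j$ be the residue of $(1,z)\otimes Q(z)/A(z)^2$ at $c_j$. With $A_j=A/(z-c_j)$,
\[
T_j=(0,1)\otimes(Q/A_j^2)(c_j)+(1,c_j)\otimes(Q/A_j^2)'(c_j).
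\]
By the claim, $T_j$ is within a small distance of $\cT_j$. The sum of the residues is a combination of the top two coefficients of $Q$, so it is small. Since $\sigma$ is large, every $T_j$ is small. Then all $Q(c_j)$ and $Q'(c_j)$ are small, and so is $Q$, contrary to Step 2.

\smallskip\emph{Step 4: two columns can be seen in $Q$.} Up to a small error $Q$ has degree at most $2k-3$, so it is determined by its values and derivatives at any $k-1$ of the $c_j$. Hence the pair $(Q(c_j),Q'(c_j))$ is large for two indices, say $j=1,2$. For each of them there is a coordinate $l_j$ with this property:
\begin{equation}\label{eq:seen}
\parbox{0.85\textwidth}{if $\Pi$ is an orthogonal projection acting only on factors other than $l_j$, and $\Pi\bar a_j$ is large, then $\Pi Q$ is large.}
\end{equation}
If $\beta_0$ is large, any $l_j$ works, by the formula for $Q(c_j)$. Otherwise use~\eqref{eq:jet}, in which $\beta_b$ must be large. If $\bar b\approx\bar a_j$, then $Q'(c_j)$ is close to a large multiple of $\bar a_j$, and again any $l_j$ works. If not, choose $l_j$ in which $b$ and $a_j$ differ by a large amount, and contract that factor of $\Pi Q'(c_j)$ with a functional that kills $\bar b$.

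\smallskip\emph{Step 5: approximate factorization.} Uniformly on the disc,
\begin{equation}\label{eq:factor}
Q(z)\approx\rho(z)\bigotimes_{\text{atoms }B}u_B(z),
\end{equation}
for some scalars $\rho(z)$ and unit tensors $u_B(z)$. This is trivial where all entries of $Q(z)$ have modulus at most $\eta^{C_1/2}$. Elsewhere divide by the largest entry, and reindex so that it has index $\emptyset$. The resulting tensor $\psi$ has entries of modulus at most one. For a flat cut with side $S$, the difference $\psi_R-\psi_{R\cap S}\psi_{R\setminus S}$ is a minor. At most $n$ such replacements turn $\psi_R$ into $\prod_B\psi_{R\cap B}$, with an error of at most $n\eta^{C_1/2}$ in the entry of $Q(z)$.

Fix $z_0$ at which the minor from Step 3 is large. Then $\rho(z_0)$ is large, and some $u_{B_0}(z_0)$ has a large minor. Otherwise the argument just given would put every $u_B(z_0)$, and hence $Q(z_0)$, near a rank-one tensor. Choose a set $I$ of $k$ atoms that excludes $B_0$ and the atoms of $l_1,l_2$. Let $s_B(z)$ be the sine of the angle between the complex lines through $u_B(z)$ and $u_B(z_0)$.

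\smallskip\emph{Step 6: the factors vary with $z$.} The restrictions of $\bar a_1,\bar a_2$ to any atom make an angle with sine at least $\zeta/2$. So we can partition $I$ into $I_1,I_2$ such that, for $B\in I_j$, the sine between $u_B(z_0)$ and the restriction of $\bar a_j$ is at least $\zeta/4$. Let $\Pi_j$ project each factor $B\in I_j$ onto $u_B(z_0)^\perp$. By~\eqref{eq:seen}, $\Pi_jQ$ has an entry $P_j$ of large norm.

For every complex $w$ we have $\int_2^3\log\frac{|r-|w||}{3+|w|}\,dr\ge-O(1)$, and the integrand is nonpositive. Summing over the roots of $P_1P_2$, we find $r\in[2,3]$ such that $|P_j|\ge2^{-O(k)}\|P_j\|$ on the whole circle $|z|=r$, for $j=1,2$. Since $|\rho|\le2^{O(k)}$, equation~\eqref{eq:factor} shows that $\prod_{B\in I}s_B(z)$ is uniformly large on this circle.

Take $k$ equally spaced points of the circle. They are at least $8/k\ge\zeta$ apart. Taking the geometric mean over the $k$ cyclic assignments of points to atoms, we find a bijection $B\mapsto z_B$ for which $\prod_{B\in I}s_B(z_B)$ is large.

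\smallskip\emph{Step 7: too many zeros.} Contract each $B\in I$ with a unit functional that kills $u_B(z_B)$ and has modulus $s_B(z_B)$ on $u_B(z_0)$. Contract every other atom $B\ne B_0$ with a unit functional equal to $1$ on $u_B(z_0)$. This turns $Q$ into a polynomial tensor on $B_0$ that is small at every $z_B$ and has a minor $\mu$ that is large at $z_0$. In particular, $\mu$ and $\mu'$ are small at every $z_B$.

The contracted tensor is a sum of constant tensors of rank at most one, multiplied by the polynomials $\chi(z)/(z-x(b))$. By the Cauchy--Binet formula, $\mu/\chi$ is a polynomial of degree at most $2k-2$. As $|\chi|\ge1$ on the circle, this polynomial and its derivative are small at the $k$ points $z_B$. Hermite interpolation shows that $\mu$ is small, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Taylor's formula gives $2^{n/2}\ds\ge\sigma\dm-2^{O(k)}\dm^2$. This proves the theorem when $\dm\le\eta^{C_0}$, for a suitable absolute $C_0$. Otherwise take $C_1$ from Lemma~\ref{lem:atoms}. Since $\dm\le1$, we may assume $\ds<\eta^{C_1}$. Let $\ds<\delta\le\eta^{C_1}$.

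Put $e=n-k$, and order the coordinates at random. Set $r_i=2$ if the cut at $i$ divides an atom of $Q_i$, and $r_i=1$ otherwise. A cut that divides an atom is not flat, and $\|\chi_i\|\le4^N$. So in both cases there is a minor of size $r_i$ with $\|\chi_i\Delta_i\|\ge\eta^{O(1)}$. By Lemmas~\ref{lem:order} and~\ref{lem:atoms}, some order has
\[
\sum_ir_i-N+1\ \ge\ 2e+1-\frac{2n}{e-1}\ \ge\ e,
\]
where we used $e^2\ge4k>2n+1$. Lemma~\ref{lem:det} now gives $\delta^e\ge\eta^{O(n)}$. Let $\delta$ decrease to $\ds$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We now work with probability tables on $\{0,1\}^n$, which differ from moments by a change of basis in each factor. A component with odds $\theta_i=\mm_{ij}/(1-\mm_{ij})$ is proportional to the function $\theta^x=\prod_i\theta_i^{x_i}$. Its tangent space consists of the products of $\theta^x$ with affine functions of $x$.

Fix distinct $\lambda_1,\dots,\lambda_n>0$ with product $1$. For an integer $c\ge0$, the $c$-th \emph{Rasch curve} consists of the components with odds $\theta_i=\lambda_i^c\tau$, for $\tau>0$. All these curves have the same two endpoints, the point masses at $0^n$ and $1^n$. On each slice $|x|=w$ with $0<w<n$, the function $\lambda^x$ takes at least $n$ values. To see this, sort the $\lambda_i$ and move the ones of $x$ upward one place at a time.

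\begin{lemma}\label{lem:slice}
Let $r\ge2$ and $2r-1\le w\le n-2r+1$. If $f_0,\dots,f_{r-1}$ are affine and $\sum_c(\lambda^x)^cf_c(x)$ vanishes on the slice $|x|=w$, then every $f_c$ vanishes there.
\end{lemma}
\begin{proof}
Given $x$ in the slice, choose $2r-1$ disjoint pairs of positions, each holding a one and a zero. Swapping within pairs generates a cube in the slice. On this cube $(\lambda^x)^c$ is a multiple of $\bigotimes_e(1,\rho_e^c)$, where each $\rho_e$ is positive and different from $1$. These $r$ tensors come from a separated matrix with $2r-1$ rows, which has no heavy curve. By Lemma~\ref{lem:tangent} their tangent spaces are independent. So each $f_c$ vanishes on the cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Let $\tau_j=1+j/k$ for $j\in[k]$. Put
\[
h_j=\frac{1}{\tau_j\prod_{l\le n,\ l\ne j}|\tau_j-\tau_l|}\quad(j\le n),\qquad h_j=1\quad(j>n).
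\]
Both models have the form
\[
P(x)\ \propto\ \sum_{j=1}^kh_j\,(\lambda^x)^{c_j}\,\tau_j^{|x|}.
\]
For $j\le n$, the first model takes $c_j=j\bmod2$ and the second takes $c_j=(j+1)\bmod2$. When $n=k$ this is the whole construction.

In general, let $r=\lceil\lfloor n/2\rfloor/4\rceil\ge2$. Assign the indices $j>n$ to the curves $2,\dots,r-1$, in the same way in both models, with at most $\lfloor(n-1)/2\rfloor$ on each curve. There is room when $n\ge4\sqrt k+2$, because
\[
n+(r-2)\lfloor(n-1)/2\rfloor\ \ge\ r(n-2)/2\ \ge\ (n-2)^2/16\ \ge\ k.
\]
The map $\tau\mapsto\tau/(1+\tau)$ has slope at least $1/9$ on $[1,2]$. So both models are $1/(10k)$-separated if the $\lambda_i$ are close enough to $1$. They are not relabelings of each other, since the odds of a component determine both $\tau_j$ and $c_j$.

\smallskip\emph{The statistics agree.} Up to sign, the two unnormalized tables differ by
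\[
(\lambda^x-1)\sum_{j\le n}(-1)^jh_j\tau_j^{|x|}.
\]
The first factor vanishes when $|x|$ is $0$ or $n$. Otherwise the sum is, up to sign, the divided difference of $t^{|x|-1}$ at $n$ points, which is zero.

\smallskip\emph{The Jacobians have full rank.} In either model, suppose that
\[
\sum_j(\lambda^x)^{c_j}\tau_j^{|x|}(\alpha_j+\langle v_j,x\rangle)=0\quad\text{for all }x .
\]
By Lemma~\ref{lem:slice}, $\sum_{j:c_j=c}\tau_j^w(v_{ji}-v_{ji'})=0$ for all $c,i,i'$ and for $n-4r+3\ge\lceil n/2\rceil$ consecutive values of $w$. No curve carries more than $\lceil n/2\rceil$ components, so each $v_j$ has all entries equal, say to $\beta_j$. Put
\[
M_c(w)=\sum_{j:c_j=c}\tau_j^w(\alpha_j+\beta_jw).
\]
Since $\lambda^x$ takes at least $r$ values on each inner slice, $M_c(w)=0$ for $1\le w\le n-1$. A sum of this form with $s$ terms and $2s$ consecutive integer zeros has all coefficients zero, by Hermite interpolation. This disposes of the curves $c\ge2$. It follows that $M_0+M_1$ also vanishes at $0$ and $n$.

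If $n$ is odd, one of the curves $0,1$ carries $(n-1)/2$ components, so its coefficients vanish. The other sum then has $n+1$ consecutive zeros, so its coefficients vanish too.

If $n$ is even, $M_c$ obeys the linear recurrence with characteristic polynomial $\prod_{j:c_j=c}(t-\tau_j)^2$, of degree $n$. Hence $M_c(n)=-\kappa_cM_c(0)$, where $\kappa_c=\prod_{j:c_j=c}\tau_j^2$. The two sets of $\tau_j$ interlace, so $\kappa_0\ne\kappa_1$. This forces $M_0(0)=M_1(0)=0$, and again all coefficients vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $n=k=2s$ and $\tau_j=e^{3j/k}$ for $j\in[s]$. Choose the numbers $\log\lambda_i$ generically, subject to having sum zero, with half in $(1/k,2/k)$ and half in $(-2/k,-1/k)$. Then they are distinct, and no $s$ of them sum to zero. Consider the $k$-component model
\[
P(x)\ \propto\ (1+\lambda^x)\sum_{j=1}^s\tau_j^{|x|}.
\]
In each row the log-odds lie in $(0,1.7)$ and are more than $1/k$ apart. The logistic function has slope above $1/10$ there, so the model is $1/(10k)$-separated.

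\smallskip\emph{The Jacobian is singular.} By counting unknowns, some nontrivial $M(w)=\sum_j\tau_j^w(\alpha_j+\beta_jw)$ vanishes at $1,\dots,n-1$. The identity $(1-\lambda^x)M(|x|)=0$ gives a kernel vector of $\mathbf J$. Moving a distance $\eps$ along it preserves $\sum_j\pi_j$ and changes $P$ by $O(\eps^2)$. Since $P$ is positive, the $\chi^2$-divergence is $O(\eps^4)$. This gives the sample lower bound.

\smallskip\emph{Any equivalent model lies on the two curves.} Let $|S|=s$. We first show that the $k$ functions $\tau_j^{|x|}$ and $\lambda^x\tau_j^{|x|}$ are independent on $\{0,1\}^S$. Suppose $f(|x|)+\lambda^xg(|x|)=0$, with $f,g$ in the span of the $\tau_j^w$. The inner slices show that $f$ and $g$ vanish at $1,\dots,s-1$. The point $x=0^S$ then gives $f=-g$, and $x=1^S$ gives $g=0$.

The same holds for the complement of $S$, so the flattening of $P$ across $S$ has rank $k$. Hence, in any model with the same statistics, the marginal on $S$ of each component has the form $b(x)=f(|x|)+\lambda^xg(|x|)$.

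Suppose $b(0^S)\ne0$, and scale this value to $1$. The odds satisfy $\theta_i=f(1)+\lambda_ig(1)$ and $\theta_i\theta_l=f(2)+\lambda_i\lambda_lg(2)$. Fixing $i$ and varying $l$ gives $f(1)g(1)+(g(1)^2-g(2))\lambda_i=0$. Varying $i$ gives $f(1)g(1)=0$. So $b$ lies on Rasch curve $0$ or $1$, possibly at an endpoint. The case $b(1^S)\ne0$ is symmetric.

If both values are zero, then one bit is surely $0$ and another is surely $1$. On each inner slice, $b$ then vanishes at two points with different values of $\lambda^x$. This forces $b=0$, which is impossible.

Thus a component with some mean in $\{0,1\}$ is an endpoint. For any other component, two sets $S$ that share two coordinates select the same curve, because the $\lambda_i$ are distinct. So the whole component lies on curve $0$ or curve $1$.

\smallskip\emph{The model is identifiable.} Write the unnormalized table of an equivalent model as $\int t^{|x|}d\mu_0+\lambda^x\int t^{|x|}d\mu_1$ plus masses at the endpoints, where $\mu_0,\mu_1$ are positive measures on $(0,\infty)$. The inner slices show that both share the moments $1,\dots,2s-1$ with $\mu=\sum_j\delta_{\tau_j}$. The $s\times s$ Hankel matrix of these moments is nonsingular, so each measure has at least $s$ atoms. No component is left for the endpoints.

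Consequently $\mu_0+\mu_1$ and $2\mu$ share the moments $0,\dots,2s$. Integrating $\prod_j(t-\tau_j)^2$ shows that $\mu_0$ and $\mu_1$ are supported on the $\tau_j$. Their moments then give $\mu_0=\mu_1=\mu$.
\end{proof}

\section{Discussion}\label{sec:disc}
Separated mixtures have two thresholds. From $2k-1$ observables on, all of them are identifiable. From $k+1$ on, identifiability is a local property. At $n=k$ it is no longer local, because two rational curves can be joined in a cycle.

Three questions remain. First, our estimator is a minimum-distance search, and we do not obtain the $\exp(O(k))$ post-sampling runtime of~\cite{GJMRS}. The example in Section~\ref{sec:exact} shows that a different algorithm would be needed. Second, for $k<n<k+2\sqrt k$, Theorem~\ref{thm:main} and compactness give the rate $\eps^{-2}$ for every identifiable separated interior model, but with no explicit constant. We also do not know whether the exponent in Theorem~\ref{thm:stable} must grow as $n$ approaches $k$. Third, it would be interesting to know whether curves of bounded genus account for all failures of identifiability when $n\ge\alpha k$, for a fixed $\alpha<1$.

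\end{document}
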